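# Locally Optimal Quantization using Scaled Integer Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local optima of quantizing $N$ scalars with a rescaled symmetric integer codebook of $K$ entries. These are the fixed points of alternating optimization, and there are at most $NK+1$ of them. We show that this bound is tight up to a factor $O(\log N)$ in the worst case. On Gaussian data it is far from tight: when $K\to\infty$ and $K^2=O(N)$, the expected number is asymptotically $3K^2/(16\ln^2K)$, independently of $N$.

We also determine how bad the fixed points are. Take i.i.d. data with a smooth density, second moment $\sigma^2$ and some finite higher moment, and let $K\to\infty$ at most polynomially in $N$. With high probability, every fixed point whose scale is $o(1)$ has total squared error at most $(1+o(1))(\mathrm{OPT}+\sigma^2\ln N)$, and the additive term is sharp. On Gaussian data, alternating optimization started from the min-max scale has a sharp threshold at $N=3K^2/2$.

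## 1. Introduction

Integer quantization is a standard step in deploying neural networks. Given data $w_1,\dots,w_N$ and the codebook $\mathcal C=\{0,\pm1,\dots,\pm M\}$ with $K=2M+1$ entries, the problem is

$$\mathrm{OPT}=\min_{\alpha>0}\mathrm{Loss}(\alpha),\qquad \mathrm{Loss}(\alpha)=\sum_{n=1}^N\min_{c\in\mathcal C}(w_n-\alpha c)^2.\tag{1}$$

Two heuristics are common. Min-max quantization uses $\alpha_{\rm mm}=\max_n|w_n|/M$. Alternating optimization (alt-opt) repeatedly rounds the data and refits $\alpha$ by least squares, until it reaches a fixed point.

Idelbayev et al. [1] proved that there are at most $NK+1$ fixed points, and solved (1) by enumerating the candidates. Their experiments contain an unexplained observation. On the same $10^4$ datapoints, alt-opt comes close to the optimum for INT4, but does no better than min-max for INT8. We therefore ask: *how many fixed points really occur, and when do they stop alt-opt?*

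We give four answers, where $\sigma^2$ is the second moment of the data.

* Some data have $\Omega(NK/\log N)$ fixed points (Theorem 3.2).
* For smooth i.i.d. data and polynomially bounded $K\to\infty$, there is a critical loss $\sigma^2\ln N$. Fixed points at fine scales exceed the optimum by at most this amount, to first order. Alt-opt is essentially frozen if the min-max loss is below it by a constant factor (Theorem 4.2).
* For Gaussian data with $N\sim\lambda K^2$, alt-opt closes almost all of the gap between min-max and OPT if $\lambda>3/2$, and almost none of it if $\lambda<3/2$ (Theorem 4.3).
* For Gaussian data and large $K$, the expected number of fixed points is not monotone in $N$. It grows like $K\sqrt{N/\ln N}$, reaches order $K^2/\ln K$, and later settles at order $K^2/\ln^2K$ (Theorem 5.2).

## 2. Related work

### 2.1. Exact and alternating solutions

Hwang and Sung [2] applied alt-opt to network quantization. The exact algorithm of [1] has been accelerated by Wei et al. [3], who also show that the breakpoints around an optimum are separated. Amboage et al. [4] treat data-aware losses. To our knowledge, the bound of [1] is the best previous result on the number of fixed points, and no guarantee on their loss was known.

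Lower bounds for the related iterative closest point method [5] choose both point sets, whereas our codebook is prescribed.

### 2.2. The expected loss

The infinite-sample version of (1) is well studied. Hui and Neuhoff [6] found the asymptotically optimal scale, including the Gaussian clipping level $2\sqrt{\ln K}$ that appears below. Na and Neuhoff [7] proved convexity for several densities. Von Berg et al. [8] study the uniqueness and curvature of the limiting optimum. The fixed points we study are created by sampling noise and are invisible in the expected loss.

We use the Fourier description of rounding error [9], Kac–Rice counting as in [10], and the Gaussian approximation of maxima through a soft maximum [11]. For standard probability inequalities see [12].

## 3. Characterization of the fixed points

Put $x_n=|w_n|$ and $t=1/\alpha$, and write $L(t)=\mathrm{Loss}(1/t)$. Let $[y]$ be the nearest integer, with ties rounded up, and let $\psi(y)=y-[y]$. The assignments are $q_n=\min\{M,[tx_n]\}$. Define

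$$P=\sum_nq_nx_n,\qquad S=\sum_nq_n^2,\qquad G(t)=P-S/t.$$

The letters $c,C$ denote positive constants that may change from line to line.

### 3.1. The alternating iteration

For $\mathbf q\neq0$, one step of alt-opt maps $t$ to $\Phi(t)=S/P$. The fixed points are thus the zeros of $G$ with $\mathbf q\ne0$, and we denote their number by $F$.

Between the breakpoints $t=(k+\frac12)/x_n$ we have $G'=S/t^2$ and $L'=2G/t^2$. Hence $F\le NM$. Chebyshev's sum inequality gives $P\ge\bar x\sum q_n$, where $\bar x$ is the mean of the $x_n$. Since $S\le M\sum q_n$, every fixed point satisfies

$$t\le M/\bar x.\tag{2}$$

**Lemma 3.1.** *From any $t_0$ with $\mathbf q\ne0$, the iterates move monotonically to a fixed point $t_\infty$. They cannot pass upward through a point with $G\ge0$, or downward through a point with $G\le0$. In particular, $L$ decreases along the whole segment from $t_0$ to $t_\infty$.*

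*Proof.* At a breakpoint, $S$ increases by $2k+1$ and $P$ by $x_n$. These increments have ratio $2t$, as also noted in [3]. Since $q_n\le2tx_n$, we have $S/P\le2t$, so $\Phi$ is nondecreasing. It takes finitely many values, all at least $1/\max x_n$. Finally, $G$ has the sign of $t-\Phi(t)$. Thus $t\le t'$ and $G(t')\ge0$ imply $\Phi(t)\le\Phi(t')\le t'$, and the other direction is symmetric. □

### 3.2. Clipping, drift and noise

Let $\psi_n=\psi(tx_n)$, and let $j_n=[tx_n]-q_n$ be the number of levels lost to clipping. Set

$$V=\sum\psi_n^2,\qquad Y=\sum x_n\psi_n,\qquad r_n=\alpha j_n(M-\psi_n),\qquad R=\sum r_n.$$

From $x_n-\alpha q_n=\alpha(j_n+\psi_n)$ we get $q_n(x_n-\alpha q_n)=x_n\psi_n-\alpha\psi_n^2+r_n$. Therefore

$$L=\alpha^2V+\alpha^2\sum_n j_n(j_n+2\psi_n),\tag{3}$$

$$G=R-\frac{N}{12t}+W,\qquad W=Y-\frac{V-N/12}{t}.\tag{4}$$

Both clipping terms are nonnegative, and vanish for $\alpha\ge\alpha_{\rm mm}$. In (4), the drift $N/(12t)$ pushes alt-opt toward finer scales, the clipping force $R$ resists, and $W$ is noise. We will also use

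$$\psi(y)^2=\frac1{12}+\sum_{h\ge1}\frac{(-1)^h\cos2\pi hy}{\pi^2h^2}.\tag{5}$$

### 3.3. The worst case

To create many fixed points we suppress the noise and cancel the drift.

**Theorem 3.2.** *There is an absolute $c>0$ such that, for all $N\ge2$ and $M\ge1$, some $N$ datapoints have $F\ge cNK/\ln N$.*

*Proof.* We may pad the data with zeros. One nonzero datapoint already gives $M$ fixed points, so assume $N$ is large. Let $m=\lceil\ln N\rceil$, $n=3\lfloor N/6\rfloor$ and $T=M/4$.

If $T<m$, take $n$ copies of $1/\sqrt n$ and the values $\sqrt i-\sqrt{i-1}$ for $n<i\le2n$, a variant of the harmonic vector in [13]. At $t=\sqrt i$, the first $i$ points round to 1 and the others to 0. Then $P=\sqrt i$ and $S=i$. This gives $n$ fixed points, which suffices.

If $T\ge m$, consider $t\in[T,1.1T]$ and three groups of points, none of which is clipped.

The first group consists of the $(i-\frac12)/n$ quantiles of $X=1+(U_1+\dots+U_m)/T$, where the $U_i$ are independent and uniform on $[0,1]$. At frequency $2\pi ht$, the characteristic function of $X$ and its derivative are $O((\pi h)^{1-m})$. By (5) and differentiation in $t$,

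$$\mathbb E\psi(tX)^2=\tfrac1{12}+O(1/N),\qquad \mathbb E X\psi(tX)=O(1/N).$$

The function $x\psi(tx)-\psi(tx)^2/t$ has total variation $O(m)$ on the support of $X$. Its sum over the quantiles differs from $n$ times its mean by at most this variation. The group therefore contributes $-n/(12t)+O(m)$ to $G$.

The second group consists of $n/3$ copies of $5/(4T)$ and the points $\frac1{2T}(1+\frac{12l}{5n})^{-1/2}$ for $1\le l\le n/3$. The copies round to 1. Point $l$ rounds to 1 if $l\le\frac{5n}{12}(t^2/T^2-1)$, and to 0 otherwise. Comparing the sum with an integral, this group has

$$P=\frac{5nt}{12T^2}+O(1),\qquad S=\frac{5nt^2}{12T^2}-\frac n{12}+O(1).$$

It contributes $n/(12t)+O(1)$. The two groups together thus contribute at most $C_0m$ in absolute value.

The third group consists of $\ell=\lceil3C_0m\rceil$ copies of $x=1+\xi/T$, with $\xi\in[0,2]$. As $\xi$ varies, $tx$ covers a whole rounding cell, with level $q\in[t,3T]$. On that cell the contribution $\ell q(x-q/t)$ covers $(-\ell/2,\ell/2)$. So there is a piecewise smooth $\xi(t)\in[0,2]$ that makes $G(t)=0$.

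The first group ensures $S/t^2\ge n/4$, so

$$|\xi'(t)|=\frac{S/t^2}{\ell q/T}\ge\frac n{12\ell}.$$

Integrating over $t$ shows that some value of $\xi$ is attained at least $Tn/(240\ell)$ times. □

## 4. Quality of the fixed points

In this section the $w_n$ are i.i.d. from a fixed distribution, $N\to\infty$, and we assume:

**(A)** The density $f$ is absolutely continuous, $\int|wf'(w)|\,dw<\infty$, and $\mathbb E|w|^p<\infty$ for some $p>2$. Moreover $K\to\infty$ and $K\le N^{O(1)}$.

This covers Gaussian mixtures, Laplace distributions, and Student distributions of finite variance. Estimates on the data hold with probability tending to one.

Let $\sigma^2=\mathbb Ew^2$ and $\alpha_c=\sigma\sqrt{12\ln N/N}$. In the lemma and the proofs we normalize $\sigma=1$ and put

$$t_c=1/\alpha_c,\qquad B=\frac N{12t_c}=\sqrt{\frac{N\ln N}{12}}.$$

### 4.1. Size of the noise

**Lemma 4.1.** *Fix $A,\gamma,c>0$ and a sequence $a_N\to\infty$. The following hold uniformly in $t$.*

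*(a) $V-\mathbb EV=O(B)$ for $t\le N^A$, and $V\sim N/12$ for $a_N\le t\le N^A$.*

*(b) $|W|\le(\sqrt{2\gamma}+o(1))B+o(N/t)$ for $a_N\le t\le N^\gamma$.*

*(c) Let $\gamma<1/2$, and let $I$ be an interval of length $N^\gamma$ that is deterministic or a function of $\max x_n$. If $I\subset[ct_c,N^A]$, then both $\sup_IW$ and $\sup_I(-W)$ are at least $(\sqrt{2\gamma}-o(1))B$.*

*Proof.* Fejér's lemma states that $\int g(w)\phi(tw)\,dw\to\int g\cdot\int_0^1\phi$ as $t\to\infty$, for integrable $g$ and bounded 1-periodic $\phi$. Hence $\mathbb E\psi(tw)^2$ and $\mathbb Ew^2\psi(tw)^2$ tend to $1/12$. Integration by parts gives

$$\mathbb Ew\psi(tw)=-\frac1{2t}\int(wf)'\Big(\psi(tw)^2-\frac1{12}\Big)dw=o(1/t).$$

Since $V$ is $O(N)$-Lipschitz, Hoeffding's inequality on a grid of spacing $1/N$ proves (a). It follows that $W=Y+o(N/t)$, and we have shown $\mathbb EY=o(N/t)$.

We may set to zero the summands of $Y$ with $x_n>b=N^{1/p}$. With high probability there are none, and the mean changes by $O(Nb^{1-p})=o(B)$.

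*(b)* Take a grid of spacing $h=1/\ln N$. It has at most $N^{\gamma+o(1)}$ points, and $b\ln N=o(B)$. Bernstein's inequality gives $|Y-\mathbb EY|\le(\sqrt{2\gamma}+o(1))B$ on this grid. For $|t-t'|\le h$ and any fixed $D$,

$$\mathbb E x^2\big(\psi(tx)-\psi(t'x)\big)^2\le\mathbb Ex^21_{x>D}+h^2D^4+D^2\Pr\big(|\psi(tx)|\ge\tfrac12-hD\big).$$

Letting $D$ be large shows that these variances are uniformly $o(1)$. A second application of Bernstein's inequality extends the bound to a grid of spacing $1/N$, at a cost of $o(B)$. Finally, $Y(t)-t\sum x_n^2$ is nonincreasing, so passing to all $t$ costs $O(1)$.

*(c)* First let $I$ be deterministic, and take $J\sim N^\gamma/\ln N$ points in it, spaced by $\ln N$. Any two of them have ratio $1+o(1)$. Hence $|ht-h't'|\to\infty$ uniformly over distinct points $t,t'$, for fixed nonzero integers $h,h'$.

Approximate $\psi$ in $L^2$ by a trigonometric polynomial without constant term. Fejér's lemma controls the approximation error, and the Riemann–Lebesgue lemma then gives $\mathbb Ew^2\psi(tw)\psi(t'w)=o(1)$. So the vector of the $J$ values $(Y-\mathbb EY)/\sqrt N$ has variances $1/12+o(1)$ and covariances $o(1)$. By the Sudakov–Fernique inequality, a centered Gaussian vector with this covariance has expected maximum at least $(1-o(1))\sqrt{(\ln J)/6}$.

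To transfer this bound, let $\Lambda(\mathbf y)=\log_N\sum_iN^{y_i}$. It is within 1 of $\max y_i$, and its third derivative along $\mathbf v$ is at most $8\|\mathbf v\|_\infty^3\ln^2N$ in absolute value. Replace the $N$ summands one at a time by Gaussians of the same covariance. By Taylor's formula, $\mathbb E\Lambda$ changes in total by

$$O\big(N^{-1/2}(b+\ln^{3/2}N)\ln^2N\big)=o(1).$$

The maximum has variance $O(1)$ by the Efron–Stein inequality. This proves the claim for $W$, and the same argument applies to $-W$.

For any fixed slack, the failure probability is thus at most some $\varepsilon_N\to0$, uniformly over deterministic intervals. Now let $I$ depend on the largest datapoint, and apply the result to the other $N-1$ points. Summing over the index of the maximum and integrating over its quantile $v$, the failure probability is at most

$$\int_0^1N\min\{\varepsilon_N,v^{N-1}\}\,dv\to0.$$

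Restoring the largest point changes $W$ by $O(b)=o(B)$. □

Coarse scales have large loss. If $t\le a_N\le N$, some integer multiple $t'$ of $t$ lies in $[a_N,2a_N]$. Since $\mathbb Z/t\subset\mathbb Z/t'$, part (a) gives

$$L(t)\ge V(t')/t'^2\ge N/(50a_N^2).\tag{6}$$

### 4.2. The critical loss

The drift equals the largest noise at the scale $\alpha_c$, where the rounding loss is $N\alpha_c^2/12=\sigma^2\ln N$.

**Theorem 4.2.** *Assume (A). With probability tending to one, the following hold.*

*(i) For any given $\epsilon_N\to0$, every fixed point with $\alpha\le\epsilon_N$ satisfies*
$$\mathrm{Loss}(\alpha)\le(1+o(1))(\mathrm{OPT}+\sigma^2\ln N).$$

*(ii) Let $\alpha_0\to0$ be deterministic. If $\alpha_{\rm mm}\le\min\{\alpha_0,\alpha_c\}$, then alt-opt started at $\alpha_0$ ends with scale $(1+o(1))\min\{\alpha_0,\alpha_c\}$ and loss*
$$(1+o(1))\min\{\mathrm{Loss}(\alpha_0),\ \sigma^2\ln N\}.$$

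*(iii) Fix $\delta\in(0,1)$. If $\alpha_{\rm mm}\le(1-\delta)\alpha_c$, then alt-opt started at $\alpha_{\rm mm}$ changes the scale by a factor $1+O(N^{-\delta/3})$.*

For $K\ge N$ we have $\alpha_{\rm mm}=o(N^{-1/2})$ and $\mathrm{OPT}=o(1)$. Part (ii) then shows that the additive term in (i) is sharp for every distribution satisfying (A).

*Proof. (i)* Let $t=1/\alpha$ be such a fixed point. By (2), $t=O(M)$. Put $\Gamma=M\alpha\sum j_n$, so that $R=(1+O(1/M))\Gamma$. The equation $G=0$ and Lemma 4.1(b) give

$$\Gamma=(1+o(1))N\alpha/12+\vartheta B.\tag{7}$$

Here $\vartheta=O(1)$, and $|\vartheta|\le1+o(1)$ if $t\le\sqrt N\ln N$. If $t>\sqrt N\ln N$, then (3) gives $L\le N\alpha^2/4+2\Gamma^2/M^2=o(1)$, and we are done.

Otherwise let $\alpha^*$ be optimal and $d=\alpha-\alpha^*$. Testing $t=\sqrt M$ shows that $\mathrm{OPT}=o(N)$. Hence $\alpha^*\to0$ by (6), and by (2), Lemma 4.1(a) applies at $\alpha^*$.

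With $e_n=\alpha j_n$, the clipping term of point $n$ in (3) equals $2e_n(x_n-M\alpha)-e_n^2$. Its clipping term at $\alpha^*$ is nonnegative, and is at least

$$(x_n-M\alpha^*)_+^2-\tfrac14\alpha^{*2}\ \ge\ 2e_n(x_n-M\alpha^*)-e_n^2-\tfrac14\alpha^{*2}.$$

Use this bound for the points with $j_n\ge1$. Their number is at most $\Gamma t/M=o(N)$. Together with (7), we obtain

$$\begin{aligned}L(t)-\mathrm{OPT}&\le\tfrac N{12}(\alpha^2-\alpha^{*2})-2\Gamma d+o(N)(\alpha^2+\alpha^{*2})\\&=-\tfrac N{12}d^2-2\vartheta Bd+o(L(t))\\&\le\vartheta^2\ln N+o(L(t)).\end{aligned}$$

*(ii)* Let $t_0=1/\alpha_0$ and $t_1=\max\{t_0,t_c\}$. Fix a small $\delta>0$, and choose $\gamma<1/2$ with $\sqrt{2\gamma}>1/(1+\delta)$. Beyond $(1+\delta)t_1$ the drift is at most $B/(1+\delta)$. Since $R\ge0$, Lemma 4.1(c) supplies a point with $G>0$ within a further distance $N^\gamma$. By Lemma 3.1, $t_\infty\le(1+2\delta)t_1$.

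If $t_0\le(1-\delta)t_c$, then $R=0$ on $[t_0,(1-\delta)t_c]$, and $G<0$ there by Lemma 4.1(b). Alt-opt crosses this whole interval. Otherwise, Lemma 4.1(c) supplies a point of $[t_0-N^\gamma,t_0]$ with $G<0$. In both cases $t_\infty\ge(1-2\delta)t_1$.

By (3), the final loss is at least $(1-o(1))N/(12t_\infty^2)$. By Lemma 3.1, it is at most $L(\max\{t_0,(1-\delta)t_c\})$, a loss without clipping. Apply Lemma 4.1(a) and let $\delta\to0$.

*(iii)* Let $t_0=1/\alpha_{\rm mm}$ and $2\gamma=1-\delta$. To the right of $t_0$ the drift is at most $(1-\delta)B<\sqrt{2\gamma}B$. To the left, $R=0$. Lemma 4.1(c) gives a point with $G>0$ in $[t_0,t_0+N^\gamma]$ and one with $G<0$ in $[t_0-N^\gamma,t_0]$. These trap the iterates, and $N^\gamma/t_c=O(N^{-\delta/3})$. □

### 4.3. A sharp threshold for Gaussian data

Let $L_{\rm mm}=\mathrm{Loss}(\alpha_{\rm mm})$, and let $L_{\rm alt}$ be the loss that alt-opt reaches from $\alpha_{\rm mm}$.

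**Theorem 4.3.** *Let the data be i.i.d. standard Gaussian, and let $3K^2/(2N)\to\eta^2$ with $0<\eta<\infty$. In probability, $L_{\rm mm}-\mathrm{OPT}\sim\eta^{-2}\ln\ln N$, and*

$$L_{\rm alt}-\mathrm{OPT}\to\frac{-\ln(1-\eta)-\eta}{\eta^2}\quad\text{if }\eta<1,\qquad\qquad\frac{L_{\rm alt}-\mathrm{OPT}}{L_{\rm mm}-\mathrm{OPT}}\to1\quad\text{if }\eta>1.$$

*Proof.* Let $k=\eta^{-2}\ln N$ and define $u_0$ by $N\Pr(x>u_0)=k$, so $u_0^2\sim2\ln N$. Write the clipping level as $u=M\alpha=u_0+z/u_0$. The Gaussian tail estimate places min-max at $z_{\rm mm}\sim\ln\ln N$.

Let $H_i(u)=\sum(x_n-u)_+^i$ for $i=1,2$. For fixed $z$, the tail estimate and Chebyshev's inequality give

$$H_i(u)=i!\,k\,u_0^{-i}\,(e^{-z}+o(1)).$$

By monotonicity this is uniform on $z\ge-C$. From the definitions,

$$(M-\tfrac12)H_1(u+\tfrac\alpha2)\le R\le(M+\tfrac12)H_1(u-\tfrac\alpha2),$$

and the clipping loss in (3) lies between $H_2(u+\alpha/2)$ and $H_2(u)$. A shift of $u$ by $\alpha/2$ changes $z$ by $o(1)$. Also $\alpha^2V=N\alpha^2/12+o(1)$, by (5) and Lemma 4.1(a). So for $-C\le z\le2\ln\ln N$,

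$$G=\eta^{-1}B\,(e^{-z}-1+o(1))+W,\tag{8}$$

$$L=\frac{Nu_0^2}{12M^2}+\eta^{-2}(z+e^{-z})+o(1+|z|).\tag{9}$$

The optimum has $1/2\le u\le2u_0$, by (2), (6) and Lemma 4.1(a). On this range,

$$\bar L(u+\alpha/2)-o(1)\le L\le\bar L(u)+o(1),\qquad \bar L(u)=\frac{Nu^2}{12M^2}+H_2(u).$$

The function $\bar L$ is convex and also has the expansion (9). Hence the optimum has $z\to0$, which gives the first claim.

If $\eta>1$, then $\alpha_{\rm mm}/\alpha_c\to1/\eta<1$. By Theorem 4.2(iii), alt-opt changes $z$ by $o(1)$, and (9) applies.

If $\eta<1$, put $z_1=-\ln(1-\eta)$ and fix $\epsilon>0$. By (8) and Lemma 4.1(b), $G<0$ for $z_1+\epsilon\le z\le z_{\rm mm}$. The range $z_1-2\epsilon\le z\le z_1-\epsilon$ is a $t$-interval of length $N^{1/2-o(1)}$. By Lemma 4.1(c), it contains a point with $G>0$. So alt-opt ends at $z=z_1+o(1)$, and (9) gives the limit. □

## 5. Number of fixed points on Gaussian data

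Throughout this section the data are i.i.d. standard Gaussian.

### 5.1. The density of fixed points

Given the assignments $\mathbf q\ne0$ at $t$, the $x_n$ are independent Gaussians restricted to intervals. By Prékopa's theorem, $G(t)$ has a log-concave conditional density $p_{\mathbf q}$. Denote its mean by $\mu$ and its standard deviation by $s$.

An assignment $\mathbf q$ can be a fixed point only at $t=S/P$. Slicing its probability along the values of $P=\mathbf q\cdot\mathbf x$ and substituting $P=S/t$ gives the Kac–Rice formula

$$\mathbb EF=\int_0^\infty\rho(t)\,dt,\qquad\rho(t)=\mathbb E\big[St^{-2}p_{\mathbf q}(0)\big].$$

We use two facts about log-concave densities on $\mathbb R$.

* They satisfy $p(y)\le Cs^{-1}e^{-c|y-\mu|/s}$ with absolute constants [14].
* If a sequence of them converges weakly to a Gaussian density, it converges uniformly [15].

Let $r$ be distributed as $r_n$. By (4) and (5), $\mathbb EG=\frac N{12t}(\theta-\beta)$, where

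$$\theta=12t\,\mathbb Er,\qquad\beta=1+\sum_{h\ge1}(-1)^h\Big(\frac{12}{\pi^2h^2}+24t^2\Big)e^{-2\pi^2h^2t^2}.$$

For $t\ge1/2$ we have $|\beta-1|<0.1$, and $t\beta'$ is bounded.

Let $u=M/t$, $u'=u+\alpha/2$ and $\omega=\Pr(x\ge u')$. A clipped point has $t(x-u')\le j\le1+t(x-u')$ and $r\asymp uj$. For $u\ge1/2$, its overshoot $x-u'$ has $k$-th moment of order $u^{-k}$. Thus, for $t\le2M$ and fixed $k\ge2$,

$$\theta\ge ct^2\omega,\qquad\mathbb Er^k\le C(u^k+t^k)\omega\le C(1+\theta t^{k-2}).\tag{10}$$

**Lemma 5.1.** *(a) For $1/2\le t\le2M$,*
$$\rho(t)\le C\sqrt N\min\Big\{1,\ \frac{t^4(1+\theta)^2}{N^2(\theta-\beta)^4}\Big\}.$$

*(b) All other $t$ contribute $O(1+NMe^{-cN})$ to $\mathbb EF$.*

*(c) Suppose $N,t,u\to\infty$, and $G(t)/\sqrt N$ converges weakly to a Gaussian with density $\phi$. Then $\rho(t)/\sqrt N\to\phi(0)$.*

*Proof. (a)* Put $\hat x_n=\alpha q_n\le2x_n$. For $q_n\ge1$, the Gaussian density changes by a bounded factor over the first $\min\{\alpha,1/\hat x_n\}$ of the cell. The conditional variance of $q_nx_n$ is therefore at least $c\min\{\hat x_n^2,1\}$. By Cauchy–Schwarz,

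$$\mathbb E\Big(\frac{S}{t^2s}\Big)^2\le C\,\mathbb E\frac{(\sum\hat x_n^2)^2}{\sum\min\{\hat x_n^2,1\}}\le C\,\mathbb E\sum\max\{\hat x_n^2,\hat x_n^4\}\le CN.\tag{11}$$

Since $p_{\mathbf q}\le C/s$, this gives $\rho\le C\sqrt N$. Next, $|\mathbb EG|\le(1+|\mu|/s)(s+|\mu-\mathbb EG|)$, so

$$p_{\mathbf q}(0)\le\frac Cs\Big(\frac{s+|\mu-\mathbb EG|}{|\mathbb EG|}\Big)^4.$$

Cauchy–Schwarz, conditional Jensen and (11) yield

$$\rho\le C\sqrt N\,\big(\mathbb E(G-\mathbb EG)^8\big)^{1/2}\big/(\mathbb EG)^4.$$

Each summand of $G$ is at most $x_n+r_n$ in absolute value. If $t^2\le N(1+\theta)$, Rosenthal's inequality and (10) bound the eighth moment by $CN^4(1+\theta)^4$, which proves (a). Otherwise the minimum in (a) is bounded below by a constant.

*(b)* By (2), a fixed point with $t>2M$ requires $\bar x<1/2$. This has probability at most $e^{-cN}$, and $F\le NM$.

For $\alpha>2$, let $Q=\sum q_n$. In a nonzero cell with left endpoint $a$, the variable $x-a$ has mean below $0.8$ and second moment at most $2/a^2$. Hence $\mu\le-\alpha Q/10$ and $s^2\le8Q/\alpha^2$. It follows that $Sp_{\mathbf q}(0)\le CQ^2s^4/|\mu|^5\le C\alpha^{-9}$, whose integral over $\alpha>2$ is $O(1)$.

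*(c)* Since $S/(Nt^2)\to1$ in $L^1$, the functions

$$h_N(y)=\mathbb E\Big[\frac S{Nt^2}\sqrt N\,p_{\mathbf q}(y\sqrt N)\Big]$$

converge weakly to $\phi$.

With high probability, at least $cN$ indices have $\hat x_n\in[1,2]$. Given $\mathbf q$, their summands are independent, bounded and log-concave, with variances of order one. By the central limit theorem and [15], the density of their sum divided by $\sqrt N$ is uniformly within $o(1)$ of a $C$-Lipschitz function.

This property survives convolution with the other summands and averaging over $\mathbf q$. The exceptional $\mathbf q$ contribute $o(1)$, by (11). Weak convergence therefore implies $h_N(0)\to\phi(0)$. □

### 5.2. The expected count

**Theorem 5.2.** *Let the data be i.i.d. Gaussian with mean zero, and let $N,K\to\infty$.*

*(i) If $N\ln N=O(K^2)$, then with $\bar t=M/\sqrt{2\ln N}$,*
$$\mathbb EF\sim\sqrt{\frac{6N}\pi}\int_0^{\bar t}e^{-N/(24t^2)}\,dt.$$
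*This is asymptotic to $K\sqrt{3N/(4\pi\ln N)}$ if $N\ln N=o(K^2)$. It has order $K^2/\ln K$ if $N\ln N\asymp K^2$.*

*(ii) If $K^2=O(N)$, then*
$$\mathbb EF\sim\frac{3K^2}{16\ln^2K}.$$

*Proof.* The count is invariant under rescaling the data. In both cases, the contribution in Lemma 5.1(b) is negligible.

*(i)* Pass to a subsequence on which the bounded ratio $\sqrt N/\bar t$ converges. At $t=\tau\bar t$ with fixed $\tau\in(0,1)$, with high probability nothing is clipped. Also $W/\sqrt N$ tends to a centered Gaussian of variance $1/12$. By (4) and Lemma 5.1(c),

$$\rho(t)\sim\sqrt{6N/\pi}\,e^{-N/(24t^2)}.$$

The bound $\rho\le C\sqrt N$ lets us integrate over $\tau<1$. It also bounds the contribution of $1\le\tau\le1+\delta$ by $C\delta\bar t\sqrt N$.

For $(1+\delta)\bar t\le t\le2M$ we have $N\omega\ge N^{\delta'}$ for some $\delta'>0$. By (10), $\theta\to\infty$, and Lemma 5.1(a) gives $\rho\le CN^{1/2-2\delta'}$. This range contributes $o(\bar t\sqrt N)$. Let $\delta\to0$.

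*(ii)* When $u\to\infty$ and $u^2=o(M)$, the overshoot $u(x-u)$ given $x>u$ tends to a unit exponential, with all moments. Hence

$$\mathbb Er^k\sim k!\,t^k\omega,\qquad\theta\sim12t^2\omega\sim12\sqrt{2/\pi}\,M^2u^{-3}e^{-u^2/2}.\tag{12}$$

By continuity there is a point $t_*=M/u_*$ with $\theta=\beta$ and $u_*^2\sim4\ln M$.

The quantity $tr$ depends only on $tx$. Differentiating the density of $tx$ gives

$$\frac{d\ln\theta}{d\ln t}=\frac{\mathbb Ex^2r}{\mathbb Er}-1\ge u^2-1.$$

So $d\ln(\theta/\beta)/d\ln t$ is at least $u_*^2/5$ on $[1/2,2t_*]$. It is asymptotic to $u_*^2$ when $t\sim t_*$.

Put $\kappa=N/t_*^2\ge cu_*^2$ and $\zeta=\sqrt\kappa\,u_*^2\ln(t/t_*)$. We split the integral into three ranges.

* On $[2t_*,2M]$, (10) gives $\theta\ge M^{3/2-o(1)}$. By Lemma 5.1(a), the contribution is $o(1)$.
* On the part of $[1/2,2t_*]$ with $|\zeta|>\sqrt\kappa$, we have $\rho\le C\sqrt N\kappa^{-2}$. The contribution is $O(t_*^2\kappa^{-3/2})=o(t_*^2/u_*^2)$.
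* For $|\zeta|\le\sqrt\kappa$, we have $\rho\le C\sqrt N\min\{1,\zeta^{-4}\}$ and $\sqrt N\,dt\sim t_*^2u_*^{-2}\,d\zeta$.

Now fix $\zeta$. Then $\mathbb EG/\sqrt N\to\zeta/12$. By (12), $\mathbb Er^2\to1/6$ and $\mathbb Exr\to0$, so each summand of $G$ has variance tending to $1/12+1/6=1/4$. Its fourth moment is $O(t_*^2)=o(N)$, so Lyapunov's central limit theorem applies.

Let $\phi$ be the centered Gaussian density of variance $1/4$. Lemma 5.1(c) and dominated convergence give

$$\mathbb EF\sim\frac{t_*^2}{u_*^2}\int_{\mathbb R}\phi(\zeta/12)\,d\zeta=\frac{12M^2}{u_*^4}\sim\frac{3K^2}{16\ln^2K}.\qquad\square$$

## 6. Comparison with experiments

We ran no new experiments, and our asymptotic results give only a rough guide at finite sizes.

The Gaussian mixture in [1] has $\sigma^2=14.575$. With $N=10^4$, the critical loss is $\sigma^2\ln N\approx134$. The largest magnitude in such a sample is typically about 16. The min-max loss $N\alpha_{\rm mm}^2/12$ is then about 3300 for INT4 and about 13 for INT8. The two codebooks lie on opposite sides of the critical loss, each by about a factor of ten or more. This agrees with the report in [1] that alt-opt helps for INT4 and not for INT8.

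## 7. Conclusion

We have determined the worst-case number of fixed points for integer codebooks up to a logarithmic factor, and their expected number on Gaussian data in two regimes. Under (A), sampling noise limits alt-opt at a loss of $\sigma^2\ln N$, that is, at a signal-to-noise ratio of $N/\ln N$. Once min-max exceeds this ratio by a constant factor, alt-opt barely changes its scale.

We have not determined whether the logarithm in Theorem 3.2 is necessary. The Gaussian count in the window $K^2/\ln K\ll N\ll K^2$ also remains open.
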